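# On the Stability of Set Cover: A Polynomial Lower Bound at Every Polylogarithmic Ratio & Application to Blog-Watch

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a small set cover can be chosen so that it changes little when the instance changes little. We show that it cannot. For every constant $c$ there is a $\delta>0$ with the following property. For any $(\log n)^c$-approximation algorithm and all large $n$, some instance with at most $n$ elements and $n$ sets admits a single edit that changes $n^{\delta}$ of the selected sets in expectation. This holds for edits of one element, and also for edits of one membership of an element in a set. The algorithm may be randomized or fractional, and may use unlimited time, space and passes. The earlier polynomial bound for set cover reaches the ratio $\log^{\beta}n$ for a small constant $\beta$, well below the ratio of the greedy algorithm. We apply the result to multi-topic blog monitoring, to history-independent dynamic set cover and to dominating set.

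## 1 Introduction

Many covering problems are solved repeatedly on data that keeps changing. The user of such a system wants a small solution. The user also wants today's solution to resemble yesterday's, if the data are nearly the same.

Saha and Getoor [15] met this requirement when they introduced the set-streaming model. The trade-off between passes and approximation that they left open has since been studied in depth [6, 4, 1]. Here we follow a different thread of their paper.

**Blog-Watch:** In their application, elements are topics and sets are blogs. A user lists topics, and asks either for the best $k$ blogs or for the fewest blogs that cover the list. A new post can add a topic to a blog, and the user can revise the list. For the first kind of query, their experiments showed that a slight change of interests left most recommended blogs in place, and they regarded this as a virtue of the system [15, Section 4.2]. For the second kind of query they gave an $O(\log n)$-approximation. This raises a question:

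- Can any algorithm guarantee both a logarithmic ratio for set cover and a stable output?

There are reasons to expect that one can. The ratio $1+\ln n$ is achieved by the greedy algorithm [12]. Vertex cover has a 2-approximation whose output changes in $O(1)$ places per edit, in expectation [3, 16]. An algorithm that may consult its previous answer can maintain an $O(\log n)$-approximate set cover with $O(1)$ amortized changes per element update [11]. Nevertheless the answer is no, by a polynomial margin.

**Contributions:**

1. For all large $n$ and $\log n\le\alpha\le 2^{(\log n)^{1/130}}$, we prove that every $\alpha$-approximation algorithm for set cover has sensitivity
$$n^{\Omega\left((\log\log n/\log\alpha)^2\right)}$$
on instances with at most $n$ elements and $n$ sets (Theorem 4.1). This is polynomial for every polylogarithmic $\alpha$. It holds for fractional covers as well.
2. We deduce that a history-independent dynamic algorithm with a polylogarithmic ratio needs polynomial recourse. We also obtain a polynomial sensitivity bound for dominating set at every polylogarithmic ratio (Section 5).

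## 2 Set Cover under Edits

### 2.1 Background

Logarithms are to base 2, and $C$ denotes absolute constants that may change from line to line.

DEFINITION 1. Set Cover (*SC*) *An instance $\mathcal I$ consists of a finite set of elements and a family of named sets whose union contains every element. $OPT(\mathcal I)$ is the least number of sets that cover all elements. A fractional cover is a vector $x\ge0$, indexed by the sets, that gives total weight at least 1 to the sets containing each element.*

A randomized algorithm is an *$\alpha$-approximation* if it always returns a cover, of expected size at most $\alpha\,OPT$. A fractional algorithm is an $\alpha$-approximation if it returns a fractional cover $x(\mathcal I)$ with $\|x(\mathcal I)\|_1\le\alpha\,OPT(\mathcal I)$.

We consider two kinds of edit. An *incidence edit* adds one element to one set or removes it from that set. An *element edit* inserts or deletes one element, with its memberships. Neither changes the names of the sets.

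DEFINITION 2. Sensitivity *Fix one kind of edit. The sensitivity of a randomized algorithm is the maximum, over instances $\mathcal I,\mathcal I'$ one edit apart, of the expected size of the symmetric difference of its two outputs under the best coupling. For a fractional algorithm it is the maximum of $\|x(\mathcal I)-x(\mathcal I')\|_1$.*

The selection probabilities of a randomized algorithm form a fractional algorithm with the same ratio and no larger sensitivity. It therefore suffices to treat fractional algorithms.

### 2.2 Sensitivity & Related Work

The study of sensitivity goes back to Varma and Yoshida [16]. Fleming and Yoshida [9] proved the first polynomial lower bounds for approximation algorithms, by adapting probabilistically checkable proofs. Yoshida and Zhang [17] gave a lower bound for maximum coverage at ratios near 1. McMeel and Yoshida [14] studied greedy-type algorithms for submodular maximization.

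The closest work is by Fleming, Hopkins and Yoshida [10]. They prove sensitivity $n^{\Omega(1)}$ for *SC* under incidence edits at ratio $\log^\beta n$, for a small constant $\beta>0$. For dominating set on graphs of large constant degree $\Delta$, they prove a polynomial bound at ratio $(1-\varepsilon)\ln\Delta$, and show that sensitivity independent of $n$ is possible at ratio $(1+\varepsilon)\ln\Delta$. Their lower bounds use reductions from label cover, and stay below the logarithmic threshold at which approximation becomes easy [8]. Our bound holds above that threshold, and its proof uses no probabilistically checkable proofs.

Several earlier ideas enter our construction. Having one set for each local assignment is standard in reductions to *SC* [8]. Hiding each level of an instance behind the previous one, on a graph of high girth, is in the spirit of the distributed lower bound of Kuhn, Moscibroda and Wattenhofer [13]. Our way of linking stages is inspired by the pointer-jumping instances of Chakrabarti and Wirth [4]. The graph is obtained by the deletion method of Erdős [7].

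## 3 The Hard Instances

We first describe the plan. The sets are grouped into *blocks*, and the blocks into $H$ *stages*. A block has $p$ hidden *keys*, each a point of a $d$-dimensional torus, and it has one set for each guess of its keys. The elements are grouped into *threads*. A thread carries noisy linear measurements of the keys of many blocks.

Every small cover has to find many keys of the last stage. We trace this dependence through the instance. The noise lets us exchange a change in one measurement of a thread for changes in its measurements of other blocks. Each of those can be exchanged for much smaller changes at the other threads of the block concerned. After $pH$ rounds the changes are polynomially small, so the output must react strongly to them.

**Why Both Keys and Stages Are Used.** Each round gains a factor $d^{1/4}$, and $d$ has to be at most logarithmic for the number of sets to be polynomial. Each new stage multiplies the size of a thread by $\alpha^{O(1)}$, which is more than one round gains. Extra keys within a stage do not enlarge the threads, but they make the degrees grow as $\alpha^{O(p)}$. We take $p$ just large enough to pay for a stage, and then use as many stages as will fit.

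### 3.1 Parameters

Let $n$ be large and $\log n\le\alpha\le2^{(\log n)^{1/130}}$. Put

$$\kappa=\lceil3\log\alpha\rceil,\quad b=2^\kappa,\quad \ell=16\kappa,\quad w=17\kappa,\quad d=\lceil\sqrt{\log n}\,\rceil,$$

$$p=\Big\lceil\frac{36w}{\log d}\Big\rceil,\quad L=pw,\quad H=\Big\lfloor\frac{\log n}{20pL}\Big\rfloor,\quad D=pH,\quad k=2^{16DL},$$

$$q=2^\ell16^{-L},\quad R=b^2/q,\quad N=4b^2R,\quad \eta=1/256,\quad Y=w/\eta^2 .$$

As $n$ grows, $L\to\infty$. For large $n$ we have

$$2\le p\le w,\qquad L^{32}\le d,\qquad (\log n)^{0.9}\le H\le\log n\le\alpha,$$

$$\alpha^3\le b\le R,\qquad N\le16^L,\qquad RH\le16^L .$$

Let $\mathbb T=\mathbb R/\mathbb Z$. We represent its points in $[-\frac12,\frac12]$ when taking norms.

### 3.2 Threads, Blocks and Keys

LEMMA 3.1. *There is a bipartite graph between $b^2k$ threads and $H$ stages of $k$ blocks each, with the following properties. Every thread has at least $R/2$ neighbors in each stage. Every block has at most $N$ neighbors. No cycle has length at most $4D$.*

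Proof: Start with $2b^2k$ threads, and include each edge independently with probability $R/k$. There are at most $n^2$ degree conditions. By the Chernoff bound each fails with probability at most $\exp(-R/8)$, and $R\ge\log^3n$.

The expected number of cycles of length $2h$ is at most $(2b^2HR^2)^h\le256^{Lh}$. The sum over $h\le2D$ is at most $2k$. Hence some outcome meets the degree conditions and has at most $b^2k$ short cycles. Delete one thread from each, and then delete further threads until $b^2k$ remain. ∎

We write $u\in B$ when thread $u$ is adjacent to block $B$, and call the edge $(u,B)$ a *port*.

Block $B$ has keys $\theta_B=(\theta_{B,1},\dots,\theta_{B,p})\in(\mathbb T^d)^p$. A port has $L+w$ coordinates. The first $L$ are divided into $p$ consecutive *windows* of width $w$, and window $j$ belongs to key $j$. The remaining $w$ are *exit coordinates*, and they also belong to key $p$. In stage $\sigma$, a coordinate belonging to key $j$ has *height* $(\sigma-1)p+j$. Heights run from 1 to $D$.

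Each port has an integer matrix $G_{u,B}$ that maps $\theta_B$ to $\mathbb T^{L+w}$. Each row is supported on the $d$ columns of its own key. We draw one list of $N$ independent matrices, and every block assigns distinct members of the list to its ports. All entries in the permitted positions are independent. An entry in a window row is half the sum of $2Y$ random signs. An entry in an exit row is half the sum of two random signs.

LEMMA 3.2. *With probability at least $\frac12$, the list has the following property, where $\rho=CL^{5/2}/\sqrt d$. For every port $(u,B)$ and coordinate $i$ there is a real vector $\xi$, supported on the key of $i$, such that $G_{u,B}\,\xi$ is the $i$-th unit vector and $\|G_{u',B}\,\xi\|_\infty\le\rho$ for all other $u'\in B$.*

Proof: The list has at most $32^L$ rows. Each random entry has mean zero, has absolute value at most $Y$, and is nonzero with probability at least $\frac12$. Apply Hoeffding's inequality and a union bound. With probability at least $\frac12$, every row has squared length at least $d/4$, and any two rows have inner product at most $\mu=4Y^2\sqrt{dL}$ in absolute value.

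Let $g_1,g_2,\dots$ be the rows of $G_{u,B}$ that belong to the key of $i$, and let $M$ be their Gram matrix. There are at most $2w$ such rows, and $2w\mu\le d/8$. So $\|Mz\|_1\ge\frac d8\|z\|_1$ for every $z$. Choose $z$ so that $Mz$ is the unit vector of row $i$, and put $\xi=\sum_jz_jg_j$. Then $\|z\|_1\le8/d$. Every row of another matrix therefore has inner product at most $8\mu/d\le\rho$ with $\xi$ in absolute value. ∎

### 3.3 The Noise

Fix a smooth $\psi:\mathbb T\to[\frac14,1]$ with mean $\frac12$, such that $\psi(y)=1$ for $|y|\le\frac1{16}$ and $\psi(y)\le\frac12$ for $|y|\ge\frac18$. Put $T_0=L-w$ and $T=T_0+\kappa$, so that $T+\ell=L$.

For $y\in\mathbb T^L$ let $Z_j(y)=\prod_{i\le j}\psi(y_i)$. For integers $0\le j\le T$ define

$$A_j=\frac1\ell\sum_{g=1}^{\ell}2^gZ_{j+g},\qquad \lambda_j=\frac{T+1-j}{2(T+1)},\qquad \Gamma_j=\lambda_j(A_j-Z_j),$$

$$\omega_j=\max(1,2^{j-T_0}),\qquad h_j=\omega_j+\Gamma_j-\Gamma_{j+1},$$

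where $\Gamma_j=0$ for $j>T$. Extend $\omega_t$ and $h_t$ to real $t\in[0,T]$ by linear interpolation, and keep them constant on $[T,T+\frac12]$. Finally let

$$f_t=h_t/\omega_t,\qquad J_t=\int_t^{T+1/2}h_\tau\,d\tau .$$

LEMMA 3.3. *Let $t\in[0,T+\frac12]$ and $j=\lfloor t\rfloor$.*

*(a) $f_t$ is a probability density on $\mathbb T^L$. Moreover $h_t\ge(1+A_j)/(8L)$ and $f_t\le2+A_j$.*

*(b) $J_t$ depends only on the coordinates $y_i$ with $i\le j+\ell+2$, and $|\partial_iJ_t|\le CL\,h_t$.*

*(c) For non-integer $t$ we can write $\partial_tf_t=\sum_{i>j}\partial_iV_{t,i}$, where the $V_{t,i}$ are smooth and $|V_{t,i}|\le CL^2f_t$.*

Proof: Since $\frac14\le\psi\le1$, we have $A_j/4\le A_{j+1}\le A_j$. Let $\Psi$ be a periodic antiderivative of $2\psi-1$ with $|\Psi|\le1$. Telescoping gives

$$\Gamma_j=\sum_{g=1}^{\ell}\partial_{j+g}\Big[\lambda_j\,\frac{\ell-g+1}{\ell}\,2^{g-1}Z_{j+g-1}\,\Psi(y_{j+g})\Big].\tag{3.1}$$

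Each bracket has absolute value at most $\ell A_j$, because $2^{g-1}Z_{j+g-1}\le2\cdot2^gZ_{j+g}\le2\ell A_j$.

(a) By (3.1) each $\Gamma_j$ has integral zero, so $f_t$ has integral 1. The inequalities $\lambda_j\le\frac12$, $Z_j\le1$ and $A_{j+1}\le A_j$ give

$$\frac{A_j}{2(T+1)}-\frac12\ \le\ \Gamma_j-\Gamma_{j+1}\ \le\ \frac{A_j+1}2 .$$

Thus $(1+A_j)/(2L)\le h_j\le\omega_j+(1+A_j)/2$. Interpolating gives both bounds.

(b) At an integer $j$, the trapezoid rule gives

$$J_j=\sum_{j'=j}^Th_{j'}-\frac{h_j}2=\text{constant}+\frac{\Gamma_j+\Gamma_{j+1}}2 .$$

So $J_t$ is a constant plus a combination of $\Gamma_j,\Gamma_{j+1},\Gamma_{j+2}$ with bounded coefficients. This proves the first claim. Since $|\psi'|\le C\psi$, each of these three functions has partial derivatives at most $C(1+A_j)$ in absolute value. Now apply (a).

(c) We have $|\partial_t\omega_t|\le\omega_t$. Hence $\partial_tf_t$ is a combination of $\Gamma_j,\Gamma_{j+1},\Gamma_{j+2}$ with coefficients of size at most $C/\omega_t$. Substituting (3.1) gives the representation, with $|V_{t,i}|\le C\ell A_j/\omega_t\le CL^2f_t$. ∎

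Each thread $u$ independently draws its noise as follows.

1. It draws independent uniform *pads* $a_2,\dots,a_{H+1}\in\mathbb T^w$, and sets $a_1=0$.
2. For each stage $\sigma$ it independently draws a *type* $t_\sigma\in[0,T+\frac12]$, with density proportional to $\omega_t$.
3. Given the types, it draws an independent $y_{u,B}$ from $f_{t_\sigma}$ for each of its ports $(u,B)$ in stage $\sigma$.

The noise of that port is

$$\nu_{u,B}=\big(\,y_{u,B}+(a_\sigma,0,\dots,0),\ a_{\sigma+1}\big)\in\mathbb T^L\times\mathbb T^w .$$

We write $\nu_u$ for the noise at all ports of $u$.

A type is *late* if it is at least $T_0$. A thread is *good* if all its types are late. The weight $\omega_t$ has integral $T_0\le L$ over $[0,T_0]$, and total integral at least $b/2$. So a thread is good with probability at least $1-2LH/b\ge0.9$.

### 3.4 Elements and Sets

Given a *label* $v_{u,B}\in\mathbb T^{L+w}$ for every port, we define an instance $\mathcal I(v)$.

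**Elements:** Thread $u$ has an element $(u,c)$ for each sequence $c=(c_1,\dots,c_H)$ with $c_1=0$ and $c_2,\dots,c_H$ on the grid of spacing $2\eta$ in $\mathbb T^w$. We view $c$ as a guess of the pads. A thread has $2^{7w(H-1)}$ elements.

**Sets:** Each thread has a *fallback set*, consisting of all its elements. Block $B$ has a set $S_{B,\vartheta}$ for each $\vartheta$ on the grid of spacing $1/(128dY)$ in $(\mathbb T^d)^p$. If $B$ is in stage $\sigma$ and $u\in B$, write

$$v_{u,B}-G_{u,B}\vartheta=(z,z')\in\mathbb T^L\times\mathbb T^w .$$

The set $S_{B,\vartheta}$ consists of the elements $(u,c)$ with $u\in B$ that satisfy both of the following.

- **(i)** $\|z-(c_\sigma,0,\dots,0)\|_\infty\le8\eta$.
- **(ii)** Either $\sigma=H$, or $\|z'-c_{\sigma+1}\|_\infty>4\eta$.

Informally, a correct guess of the keys is responsible for the elements that guess the current pad correctly and the next pad wrongly.

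A block has $m_0=(128dY)^{dp}$ sets, and $\log m_0\le(\log n)^{0.6}=o(H)$. The number of elements is $b^2k\,2^{7w(H-1)}\le2^{20pLH}\le n$. The number of sets is $kHm_0+b^2k$, which is smaller.

**The Random Instance:** Draw all keys independently and uniformly, and draw the noise. Put

$$v_{u,B}=G_{u,B}\theta_B+\nu_{u,B},$$

or $v=G\theta+\nu$ for short. Independently draw a perturbation $\zeta$, whose coordinates are independent with a fixed smooth density $\chi$ supported on $[-\eta,\eta]$. The random instance is $\mathcal I(v+\zeta)$.

## 4 Analysis

Fix a fractional $\alpha$-approximation algorithm $x$. Let $s$ be its sensitivity, for either kind of edit, on instances with at most $n$ elements and $n$ sets.

### 4.1 A Small Cover Exists

LEMMA 4.1. *For every list of matrices, the random instance has $\mathbb E\,OPT\le2kH$.*

Proof: In each block select the grid point $\vartheta_B$ nearest to $\theta_B$. Each row has $\ell_1$ norm at most $dY$, so $\|G_{u,B}(\vartheta_B-\theta_B)\|_\infty\le\eta$. For the selected sets, $(z,z')$ is therefore within $2\eta$ of $\nu_{u,B}$ in every coordinate.

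Condition on the keys, pads, types and $\zeta$, and fix an element $(u,c)$. Let $\sigma$ be the first stage such that $\sigma=H$ or $\|c_{\sigma+1}-a_{\sigma+1}\|_\infty>6\eta$. Then (ii) holds at every port of $u$ in stage $\sigma$. Also $\|c_\sigma-a_\sigma\|_\infty\le6\eta$.

So (i) asks that $y_{u,B}$ lie in a certain box of radius $8\eta$, whose center has sup norm at most $8\eta$. This box has volume $16^{-L}$, and $\psi(y_i)=1$ throughout it for all $i$. On the box $A_j\ge2^\ell/L$. Since $\omega_t\le b$, Lemma 3.3(a) shows that (i) holds with probability at least $q/(8L^2b)$.

These events are independent over at least $R/2$ ports. The element is thus missed with probability at most $\exp(-b/(16L^2))\le n^{-2}$. With probability at least $1-1/n$, the $kH$ selected sets form a cover. Otherwise $OPT\le n$. ∎

### 4.2 Every Small Cover Finds Many Last Keys

The *true element* of a thread is obtained by rounding its pads to the grid, so that $\|c_\sigma-a_\sigma\|_\infty\le\eta$ for all $\sigma\le H$.

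For a set $S_{B,\vartheta}$, let $\Delta=\vartheta_p-\theta_{B,p}\in\mathbb T^d$ be the error in its last key. The set is *near* if $\|\Delta\|_2^2\le1/Y$. It is *successful* if it is near and $B$ is in stage $H$.

LEMMA 4.2. *With probability at least $1-n^{-2}$ over the list and the random instance, every set that is not successful contains at most $25b$ true elements of good threads.*

Proof: A fallback set contains one true element. Fix the keys, an unsuccessful set $S_{B,\vartheta}$ and a thread $u\in B$. We claim that

$$\Pr[\,u\text{ is good and its true element is in }S_{B,\vartheta}\,]\le3q/b^3.\tag{4.1}$$

*Case 1: The set is not near.* Let $g$ be a row of the last window of $G_{u,B}$. Since $\cos y\le\exp(-y^2/2)$ for $|y|\le\pi/2$,

$$\mathbb E\cos(2\pi\langle g,\Delta\rangle)=\prod_{j=1}^d\cos^{2Y}(\pi\Delta_j)\le\exp(-\pi^2Y\|\Delta\|_2^2)\le\exp(-\pi^2).$$

The cosine on the left exceeds $\frac12$ whenever $|\langle g,\Delta\rangle|<\frac16$ in $\mathbb T$. Hence $|\langle g,\Delta\rangle|\ge\frac16$ with probability at least $\frac14$.

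Condition (i) confines $y_{u,B}$ to a box of volume $16^{-L}$. The last window is not padded, so on this box the coordinate $y_i$ of row $g$ is within $9\eta$ of $\langle g,\Delta\rangle$. Note that $\frac16-9\eta>\frac18$. Thus, independently for each such row and with probability at least $\frac14$, we have $\psi(y_i)\le\frac12$ on the whole box.

The maximum of $A_{T_0}$ on the box therefore has expectation at most $(2\cdot\frac78)^\ell\le2^\ell/b^3$. Every late type has $f_t\le2+A_{T_0}$. This proves (4.1).

*Case 2: The set is near, and its stage is not $H$.* For the true element, condition (ii) requires $|\langle g,\Delta\rangle|>2\eta$ for some exit row $g$. By Hoeffding's inequality this has probability at most

$$2w\exp(-4\eta^2Y)=2w\exp(-4w)\le b^{-3}.$$

Given the matrix, (i) has probability at most $16^{-L}(2+2^\ell)\le3q$. This again proves (4.1).

Given the keys, the events in (4.1) are independent for different $u\in B$. Their number $X$ has mean at most $3qN/b^3=12b$. So $\mathbb E\exp(X)\le\exp(24b)$, and $\Pr[X>25b]\le\exp(-b)$. A union bound over at most $n$ sets completes the proof. ∎

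By Markov's inequality, some list has the property of Lemma 3.2 and makes the conclusion of Lemma 4.2 fail with probability at most $1/n$. We fix this list from now on.

LEMMA 4.3. *On the random instance, the expected weight that $x$ puts on successful sets is at least $4k\,16^{-L}$.*

Proof: Let $W$ be this expectation. Add up the covering constraints of the true elements of all good threads. Any set contains at most $N$ true elements. Lemmas 4.1 and 4.2 then give

$$0.9\,b^2k\ \le\ 25b\cdot2\alpha kH+NW+b^2k/n .$$

Since $\alpha H\le\alpha^2\le b/\alpha$, the first and last terms on the right are $o(b^2k)$. So $W\ge b^2k/(2N)\ge4k\,16^{-L}$. ∎

### 4.3 Transfer of Influence

Define $\bar x(v)=\mathbb E_\zeta\,x(\mathcal I(v+\zeta))$. This is a smooth function of the labels. We write $\partial_{u,B,i}$ for the derivative in coordinate $i$ of port $(u,B)$.

LEMMA 4.4. *At every $v$ we have $\|\partial_{u,B,i}\,\bar x(v)\|_1\le C\,2^{7wH}m_0\,s$.*

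Proof: A change in the label of $(u,B)$ affects only memberships of elements of $u$ in sets of $B$. It can be carried out by at most $2^{7wH}m_0$ edits of either kind. The fallback sets keep all intermediate instances feasible. So the output changes by at most $2^{7wH}m_0s$ in $\ell_1$.

Let $X(z)$ be the mean output when the relevant coordinate of $\zeta$ is fixed to $z$. Since $\int\chi'=0$, the derivative equals $-\int\chi'(z)\,(X(z)-X(0))\,dz$. The bound follows. ∎

**Transfer across a Thread:** The next lemma moves a derivative from one port to the other ports of the same thread. It loses at most one unit of height.

LEMMA 4.5. *Let $F$ be a smooth function of $\nu_u$. If coordinate $i$ of port $(u,B)$ has height $h\ge2$, then*

$$\big|\mathbb E\,\partial_{u,B,i}F\big|\ \le\ CL^3\sum_{B'\ne B}\ \sum_{i'}\mathbb E\,\big|\partial_{u,B',i'}F\big| ,$$

*where $i'$ ranges over the coordinates of port $(u,B')$ of height at least $h-1$.*

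Proof: Let $\sigma$ be the stage of $B$.

*Case 1: $i$ is in the first window or is an exit coordinate.* Since $h\ge2$, this coordinate carries a coordinate of a uniform pad $a_\tau$, where $\tau\ge2$. The derivative of $F$ with respect to that pad coordinate has mean zero.

By the chain rule, this derivative is a sum with one term for each port of $u$ in stages $\tau-1$ and $\tau$. (If $\tau=H+1$, only stage $H$ occurs.) The terms are derivatives in coordinates of height $(\tau-1)p$ or $(\tau-1)p+1$. One of them is $\partial_{u,B,i}F$, and the rest are at other ports. The claim follows.

*Case 2: $w<i\le L$.* Condition on the pads and on the other stages. Let

$$\Phi(y,t)=\mathbb E[F\mid y_{u,B}=y,\ t_\sigma=t],\qquad \Omega=\int\omega_t\,dt .$$

The pair $(y_{u,B},t_\sigma)$ has density $h_t(y)/\Omega$, and $h_t=-\partial_tJ_t$. Integrating by parts first in $y_i$ and then in $t$, we get

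$$\Omega\cdot\mathbb E\,\partial_{u,B,i}F=-\iint(\partial_ih_t)\,\Phi\,dy\,dt=-\iint(\partial_iJ_t)\,\partial_t\Phi\,dy\,dt .\tag{4.2}$$

There are no boundary terms. Indeed $J_{T+1/2}=0$, and $\partial_iJ_0=0$ by Lemma 3.3(b), because $i>w\ge\ell+2$.

Given $t$, the vectors $y_{u,B'}$ at the other ports of stage $\sigma$ are independent with density $f_t$. Differentiate their product density in $t$, apply Lemma 3.3(c), and integrate by parts at each of these ports. This gives

$$|\partial_t\Phi(y,t)|\le CL^2\sum_{B'\ne B\text{ in stage }\sigma}\ \ \sum_{\lfloor t\rfloor<i'\le L}\mathbb E\big[\,|\partial_{u,B',i'}F|\ \big|\ y,t\,\big].$$

By Lemma 3.3(b), the last integrand in (4.2) vanishes unless $\lfloor t\rfloor\ge i-\ell-2$. So only coordinates $i'>i-w$ occur, and they have height at least $h-1$. Substituting $|\partial_iJ_t|\le CLh_t$ in (4.2) proves the claim. ∎

**Transfer across a Block:** For $\Delta\in\mathbb T^d$ let $\varphi(\Delta)=\prod_j\cos^2(\pi\Delta_j)$. This function takes values in $[0,1]$ and has mean $2^{-d}$. When $\|\Delta\|_2^2\le1/Y$, it is at least $1-\pi^2/Y\ge\frac12$.

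For a block $B_0$ of stage $H$ and a shift $\delta\in\mathbb T^d$, define the smooth function

$$F_{B_0,\delta}(\nu)=\mathbb E_\theta\sum_\vartheta\bar x_{B_0,\vartheta}(G\theta+\nu)\ \varphi(\vartheta_p-\theta_{B_0,p}+\delta).$$

At $\delta=0$ it measures how well the algorithm finds the last key of $B_0$.

Take a block $B$ and a real vector $\xi$, and add $G_{u,B}\,\xi$ to $\nu_{u,B}$ for every $u\in B$. The effect on the labels is the same as that of translating $\theta_B$ by $\xi$. Since $\theta_B$ is uniform, we have two identities, valid at every $\nu$.

- **(T1)** If $B\ne B_0$, the value of $F_{B_0,\delta}$ is unchanged.
- **(T2)** If $B=B_0$ and $\xi$ is supported on the last key, the value becomes $F_{B_0,\delta+\xi}(\nu)$.

Define the total influence on $B_0$ by

$$\mathrm{Inf}(B_0)=\sum_{(u,B)}\ \sum_i\ \sum_\vartheta\mathbb E\,\big|\partial_{u,B,i}\,\bar x_{B_0,\vartheta}(G\theta+\nu)\big| ,$$

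where the first sum is over all ports.

LEMMA 4.6. *For every $\delta$ and every $j\le d$,*

$$\Big|\frac{\partial}{\partial\delta_j}\,\mathbb E F_{B_0,\delta}\Big|\ \le\ 2wY\,d^{-(D-1)/4}\ \mathrm{Inf}(B_0).$$

Proof: Write $F=F_{B_0,\delta}$. For $r\le D$, let $\Pi_r$ be the set of walks

$$\pi=(B_0,u_1,B_1,\dots,B_{r-1},u_r)$$

that never immediately reverse an edge. By Lemma 3.1 these walks are paths, and distinct walks in $\Pi_D$ end at distinct threads. Put

$$I(\pi)=\max_i\ \mathbb E\,\Big|\,\mathbb E\big[\partial_{u_r,B_{r-1},i}F\ \big|\ \nu_{u_1},\dots,\nu_{u_{r-1}}\big]\Big| .$$

The maximum is over the coordinates of the last port that have height at least $D-r+1$. It is zero if there are none.

By (T2), $\partial F/\partial\delta_j$ is a combination of derivatives in the coordinates of height $D$ at the ports of $B_0$. Each port has $2w$ such coordinates, and the coefficients are at most $Y$ in absolute value. So the left side of the lemma is at most $2wY\sum_{\pi\in\Pi_1}I(\pi)$.

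Now let $\pi\in\Pi_r$ with $r<D$. The coordinates in the definition of $I(\pi)$ have height at least 2. The noise $\nu_{u_r}$ is independent of the noise of all other threads. We may therefore fix $\nu_{u_1},\dots,\nu_{u_{r-1}}$ and apply Lemma 4.5 to $\mathbb E[F\mid\nu_{u_1},\dots,\nu_{u_r}]$. This gives

$$I(\pi)\le CL^3\sum_{B_r\ne B_{r-1}}\ \sum_{i'}\mathbb E\,\Big|\,\mathbb E\big[\partial_{u_r,B_r,i'}F\ \big|\ \nu_{u_1},\dots,\nu_{u_r}\big]\Big| .$$

Here $B_r$ ranges over blocks adjacent to $u_r$, and $i'$ over at most $2L$ coordinates of height at least $D-r$.

For each term take the vector $\xi$ of Lemma 3.2. Since $B_r\ne B_0$, (T1) gives the pointwise identity

$$\partial_{u_r,B_r,i'}F=-\sum_{u\in B_r,\ u\ne u_r}\ \sum_{i''}(G_{u,B_r}\xi)_{i''}\ \partial_{u,B_r,i''}F .$$

For each $u$, at most $2w$ coefficients are nonzero. They are at most $\rho$ in absolute value, and their coordinates have the same height as $i'$. Therefore

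$$I(\pi)\le CL^5\rho\sum_{\pi'\in\Pi_{r+1}\text{ extending }\pi}I(\pi') .$$

Our parameters give $CL^5\rho\le L^8/\sqrt d\le d^{-1/4}$.

Apply this for $r=1,\dots,D-1$. Finally, $\sum_{\pi\in\Pi_D}I(\pi)\le\mathrm{Inf}(B_0)$, because $0\le\varphi\le1$ and distinct walks end at distinct ports. ∎

We can now prove the main result.

THEOREM 4.1. *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $\alpha$ with $\log n\le\alpha\le2^{(\log n)^{1/130}}$. On instances with at most $n$ elements and at most $n$ sets, every randomized or fractional $\alpha$-approximation algorithm for* SC *has sensitivity at least*

$$n^{\gamma(\log\log n/\log\alpha)^2}.$$

*This holds for incidence edits, and it holds for element edits.*

Proof: Let $U(\delta)=\sum_{B_0}\mathbb EF_{B_0,\delta}$, summed over the blocks of stage $H$. Lemma 4.3 gives $U(0)\ge2k\,16^{-L}$. By Lemma 4.1, the mean of $U$ over $\delta$ is at most $2^{-d}\cdot2\alpha kH\le k\,16^{-L}$. So some $\delta$ has $U(0)-U(\delta)\ge k\,16^{-L}$.

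There are at most $kH16^L$ ports, each with at most $2L$ coordinates. Lemma 4.4 gives

$$\sum_{B_0}\mathrm{Inf}(B_0)\le kH16^L\cdot2L\cdot C\,2^{7wH}m_0\,s .$$

Integrating Lemma 4.6 from $0$ to $\delta$, one coordinate at a time, we obtain

$$k\,16^{-L}\ \le\ d\cdot2wY\,d^{-(D-1)/4}\cdot kH16^L\cdot2L\cdot C\,2^{7wH}m_0\,s .$$

Each of $16^L,d,w,Y,H,L$ and $m_0$ is $2^{o(H)}$. The choice of $p$ gives $d^{D/4}\ge2^{9wH}$. Hence

$$s\ \ge\ 2^{2wH-o(H)}\ \ge\ 2^{wH}\ \ge\ n^{1/(40p^2)} .$$

Since $p=O(\log\alpha/\log\log n)$, the theorem follows. ∎

For $\alpha=(\log n)^c$ with a constant $c\ge1$, the bound is $n^{\gamma/c^2}$. Smaller ratios are covered by the case $c=1$.

## 5 Application to Blog-Watch and Dynamic Covers

Theorem 4.1 places no limit on passes or memory. So it applies to the set cover algorithm of [15], and to every set-streaming algorithm with a polylogarithmic ratio. If such an algorithm is run afresh after each update, then in the worst case adding or removing one topic of one blog changes polynomially many recommendations. The same is true of one topic in the user's list.

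A system can instead repair its previous answer. The *recourse* of an update is the number of sets added or dropped. Call a dynamic algorithm *history-independent* if the distribution of its current cover depends only on the current instance. The cover then reveals nothing further about topics that the user has withdrawn.

COROLLARY 5.1. *For every constant $c\ge1$ and all large $n$, a history-independent dynamic $(\log n)^c$-approximation algorithm for* SC *needs expected amortized recourse $\Omega(n^{\gamma/c^2})$. This holds with at most $n$ sets and at most $n$ elements present at any time, under either kind of edit.*

Proof: The algorithm defines an output distribution for each instance. Theorem 4.1 gives two instances, one edit apart, whose outputs differ in at least $n^{\gamma/c^2}$ sets in expectation under every coupling. Build one of them, and then alternate between the two for sufficiently long. ∎

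Without history independence, the ratio $O(\log n)$ can be maintained under element edits with $O(1)$ amortized recourse [11], or with $O(\log n)$ worst-case recourse [2]; see also [5]. So history independence has a polynomial price for set cover.

COROLLARY 5.2. *For every constant $c$, every $(\log n)^c$-approximation algorithm for minimum dominating set on graphs with at most $n$ vertices has sensitivity $n^{\Omega_c(1)}$ under insertion or deletion of one edge.*

Proof: For incidence edits, the proof of Theorem 4.1 uses only instances with the same elements and the same fallback sets. Given such an instance, take its element-set incidence graph and add one vertex adjacent to all set vertices. This graph has a dominating set of size at most $OPT+1$.

Turn any dominating set into a cover by dropping the extra vertex and replacing each element vertex by its fallback set. This map is the same for all the instances, and it increases neither sizes nor symmetric differences. The ratio at most doubles, and an incidence edit is an edge edit. Apply the theorem with size parameter $\lfloor(n-1)/2\rfloor$. ∎

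## 6 Conclusion

We have shown that set cover requires polynomial sensitivity at every polylogarithmic ratio, on instances of polynomial size, even for fractional solutions. A monitoring system that wants both such a ratio and few changes per update, on all inputs, has to let its answer depend on its past.

Our exponent is small, and it decreases as the ratio grows. We do not know whether that decrease is necessary. The proof also relies on the obligation to cover every element, since the true elements are a small minority. It therefore gives no bound for constant-factor maximum coverage. Whether that problem requires polynomial sensitivity on instances of polynomial size is left open here.
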